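\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Pk}{\mathbf P}
\newcommand{\Lk}{\mathbf L}
\newcommand{\Op}{O_{\prec}}
\newcommand{\ts}{\theta_\ast}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title{The statistical price of de-Rao-Blackwellisation in particle recursive maximum likelihood for strongly mixing state-space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the limit law of averaged particle recursive maximum likelihood depends on the number of particles and on the amount of backward sampling. The model is smooth and strongly mixing, and $N_t\asymp t^a$ particles are used at time $t$, with $0<a<1$. The parameter steps are truncated, decrease faster than $1/N_t$, and are projected on a region where the limiting gradient points towards the target. The estimator is then strongly consistent for any number of backward draws. If the model is well specified and $a>1/2$, it is asymptotically normal with covariance
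\[
I^{-1}+\frac{V}{1+V+m}\,I^{-1}(I_{\mathrm c}-I)I^{-1}.
\]
Here $I$ and $I_{\mathrm c}$ are the Fisher information rates of the observed and the complete data, $V$ is the mean $\chi^2$ divergence of the smoothing marginal from the predictor, and $m\in[0,\infty]$ measures the extra backward sampling done by the whole particle cloud in one step. Full path degeneracy therefore costs only a constant factor. The Cram\'er--Rao bound is attained as soon as a diverging number of particles make a second draw, however slow the divergence. For $a\le1/2$ we identify the leading bias.
\end{abstract}

\section{Introduction}

In a state-space model, a Markov chain $\{X_t\}$ is seen only through noisy observations $\{Y_t\}$, and the joint law depends on a parameter $\theta$. \emph{Recursive maximum likelihood} (RML) learns $\theta$ in one sweep of the data, moving at each step along the gradient of the latest predictive log-density. This gradient involves the derivative of the predictor with respect to $\theta$, the \emph{tangent filter}.

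Particle methods approximate the tangent filter by letting each particle carry a statistic that accumulates the complete data score. They differ in how a new particle inherits its statistic. It can copy that of its parent, which is cheap but exposed to path degeneracy. It can average over all possible parents, at quadratic cost. Or it can average over $K$ randomly drawn parents, which is the \emph{de-Rao-Blackwellisation} of Olsson and Westerborn Alenl\"ov \cite{OWA}.

These choices have been compared through the variance of the tangent filter estimate at a fixed parameter. The purpose of the algorithm, however, is to estimate $\theta$. This paper computes the error of that estimate.

\subsection{Previous work}

Poyiadjis, Doucet and Singh \cite{PDS} showed that the asymptotic variance of the path-based score estimate can grow quadratically with time. For the quadratic-cost method, Del Moral, Doucet and Singh \cite{DDS} bounded the asymptotic variance of the tangent filter estimate uniformly in time. Using the PaRIS smoother \cite{OW}, the paper \cite{OWA} obtained such a bound at linear cost for every $K\ge2$, and left open the convergence of the resulting parameter estimates. These variances are defined by letting the number of particles tend to infinity at a fixed time and parameter. They underlie the usual advice against path-based online estimation; see the review \cite{K}. Other remedies shrink the statistics \cite{NFM} or sample backwards only at occasional times \cite{MOA}.

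Exact RML on a finite state space was analysed by Le Gland and M\'evel \cite{LM}. For particle RML, the closest result is due to Tadi\'c and Doucet \cite{TD}. They show that the quadratic-cost algorithm with a fixed number of particles approaches a neighbourhood of the stationary points of the limiting log-likelihood. They need no condition on the shape of that function, and obtain no limit law. Rates for a block online EM algorithm with growing particle samples are given in \cite{LF}. We know of no earlier limit law for particle RML.

\subsection{Our contribution}

We study the algorithm of \cite{OWA} with $N_t\asymp t^a$ particles, $0<a<1$, and with averaging of the iterates \cite{PJ}. Each particle chooses its number of backward draws independently, as a copy of a random variable $K_t\in\{1,2,\dots,\infty\}$. To first order, the law of $K_t$ matters only through the limit $m$ of
\begin{equation}\label{eq:m}
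m_t=N_t\,\E[1-1/K_t].
\end{equation}
The path-based method has $m=0$. The methods of \cite{DDS,OWA} have $m=\infty$. If on average $M$ particles per step make two draws and the others make one, then $m=M/2$.

We assume strong mixing and smoothness of the model, and exponential mixing of the data. The iterates are projected on a region where the limiting gradient points towards the target, and the steps are truncated and of smaller order than $1/N_t$. Under these conditions we prove the following.
\begin{itemize}
\item The algorithm is strongly consistent for every choice of $K_t$ (Theorem~\ref{thm:conv}). This answers the question of \cite{OWA} for growing particle samples.
\item Its error is, to first order, the sum of the usual statistical error, an explicit bias of order $1/N_T$, and an asymptotically independent Gaussian Monte Carlo error (Theorem~\ref{thm:main}). On the scale of the score, the last has covariance $V/(1+V+m)$ times the missing information.
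\item For a well-specified model in which the bias coefficient, $V$ and the missing information are nonzero, the estimator is efficient if and only if $a>1/2$ and $m=\infty$ (Corollary~\ref{cor}).
\end{itemize}
Thus the number of particles governs the bias, and the total amount of extra backward sampling governs the variance. The choice $K=2$ spends $N_t$ extra draws per step, whereas $\log\log t$ give the same limit law.

The proof reweights the particles by the likelihood of the future observations, a function also used for twisting in \cite{WL}. The statistics then behave like a neutral trait in a population, and we compute their equilibrium spread. This picture is borrowed from population genetics: see \cite{LH} for the balance between mutation and drift, and \cite{R,BE} for the effect of inherited fitness and the role of reproductive value. Particle genealogies for a given sequence of kernels are studied in \cite{JMR,KJJS}. Here the statistics drive the parameter, which in turn drives the genealogy, so we argue forwards in time throughout.

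\subsection{Outline}

Section~\ref{sec:pre} introduces the model and the constants in the limit law. Section~\ref{sec:main} gives the algorithm and the theorems, Section~\ref{sec:app} specialises them to well-specified models, and Section~\ref{sec:con} concludes. The proofs are in Appendix~\ref{sec:proofs}, with three auxiliary lemmas in Appendix~\ref{sec:aux}.

\section{Preliminaries}\label{sec:pre}

\subsection{General state-space models}

The state space $\mathsf X$ carries a reference probability measure $\mu$. The model has initial law $\chi$, free of $\theta$, transition kernel $\mathbf Q_\theta$ with $\mu$-density $q_\theta$, and emission density $g_\theta$. The parameter set $\Theta\subset\mathbb R^d$ is compact and convex. Gradients are taken in $\theta$.

\begin{assumption}\label{A1}
For $\theta$ in a neighbourhood of $\Theta$, we have $\rho^{-1}\le q_\theta,g_\theta\le\rho$, and both densities have four continuous, uniformly bounded derivatives in $\theta$.
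\end{assumption}

The data need not come from the model.

\begin{assumption}\label{A2}
There is a stationary law $\bar{\mathbb P}$ such that, for all $t,n$, the conditional law of $Y_{t+n:\infty}$ given $Y_{0:t}$ is within $Ce^{-cn}$ of $\bar{\mathbb P}$ in total variation.
\end{assumption}

Here and below $c,C$ are positive constants whose values may change. Data generated by the model satisfy Assumption~\ref{A2}, since $\mathbf Q_\theta$ is uniformly ergodic.

Write $g_{t;\theta}=g_\theta(\cdot,Y_t)$. Let $\ell_T(\theta)$ be the log-likelihood of $Y_{0:T-1}$, and let $\pi_{t;\theta}$ be the predictor, the model's law of $X_t$ given $Y_{0:t-1}$. Measures and their $\mu$-densities share a symbol. The increments of the complete data score are
\[
\tilde h_{t;\theta}(x,x')=\nabla\log g_{t;\theta}(x)+\nabla\log q_\theta(x,x').
\]

\subsection{Conditioning on the whole record}

Let $\Lk_{t;\theta}f=g_{t;\theta}\,\mathbf Q_\theta f$. Omitting $\theta$, define
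\[
\beta_t=\lim_{n\to\infty}\frac{\Lk_t\cdots\Lk_n1}{\chi\Lk_t\cdots\Lk_n1},\qquad c_t=\chi\Lk_t\beta_{t+1},
\]
so that $\Lk_t\beta_{t+1}=c_t\beta_t$. Existence and smoothness are shown in Lemma~\ref{lem:reg}. Put
\begin{equation}\label{eq:p}
p_t(x,x')=\frac{g_t(x)q(x,x')\beta_{t+1}(x')}{c_t\beta_t(x)},\qquad
w_t=\frac{\beta_t}{\pi_t\beta_t},\qquad \psi_t(dx)=w_t(x)\,\pi_t(dx).
\end{equation}
The Markov kernels $\Pk_t$ with densities $p_t$ satisfy $\psi_t\Pk_t=\psi_{t+1}$. They are the transitions, and the $\psi_t$ are the marginals, of the hidden chain given $Y_{0:\infty}$. Set
\[
V_{t;\theta}=\pi_t\{(w_t-1)^2\},\qquad
b_{t;\theta}=-\int w_t\,\nabla\psi_t\,d\mu,
\]
\[
\Lambda_{t;\theta}=\iint\{\nabla\log p_t(x,x')\}^{\otimes2}\,\psi_t(dx)\,\Pk_t(x,dx').
\]
Since $\prod_{t<T}c_t=e^{\ell_T}\pi_T\beta_T$, Lemma~\ref{lem:reg} gives
\begin{equation}\label{eq:c}
\nabla^j\ell_T(\theta)=\sum_{t<T}\nabla^j\log c_{t;\theta}+O(1),\qquad j\le3.
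\end{equation}
Hence the limiting gradient $\lambda(\theta)=\lim T^{-1}\E\nabla\ell_T(\theta)=\bar\E\nabla\log c_{0;\theta}$ exists and is twice continuously differentiable.

\begin{assumption}\label{A3}
For an interior point $\ts$ of $\Theta$ and some $c_0>0$, we have $\langle\lambda(\theta),\theta-\ts\rangle\le-c_0|\theta-\ts|^2$ on $\Theta$.
\end{assumption}

This holds if $\Theta$ is a small ball around a nondegenerate local maximum of the limiting log-likelihood. It implies that $\lambda(\ts)=0$ and that $H=-\nabla\lambda(\ts)$ is positive definite. The remaining constants are
\[
V=\lim_t\E V_{t;\ts},\qquad b=\lim_t\E b_{t;\ts},\qquad\Lambda=\lim_t\E\Lambda_{t;\ts};
\]
the limits exist by Lemma~\ref{lem:reg} and Assumption~\ref{A2}. The matrix $\Lambda$ is the rate of \emph{missing information} \cite{L}. The number $V$ also governs the variance of the particle log-likelihood estimate \cite{BDD}.

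\section{Particle RML: main results}\label{sec:main}

\subsection{PaRISian RML with a random precision parameter}

Given particles and statistics $(\xi_t^i,\tau_t^i)_{i\le N_t}$, with mean statistic $\bar\tau_t$, the gradient estimate of \cite{OWA} is
\[
\hat\zeta_t(\theta)=\frac{\sum_i\{\nabla g_{t;\theta}(\xi_t^i)+(\tau_t^i-\bar\tau_t)g_{t;\theta}(\xi_t^i)\}}{\sum_ig_{t;\theta}(\xi_t^i)}.
\]
Let $\Pi_\Theta$ be Euclidean projection, and let $[z]_t$ be the vector $z$ shortened, if necessary, to length $t^{-\alpha'}$.
\smallskip

\begin{algorithmic}[1]
\State choose $\theta_0\in\Theta$; draw $\xi_0^i\sim\chi$ and set $\tau_0^i\gets0$ for $i\le N_0$
\For{$t\gets0,1,2,\dots$}
\For{$i\gets1,\dots,N_{t+1}$, independently,}
\State draw $J_1=j$ with probability proportional to $g_{t;\theta_t}(\xi_t^j)$
\State draw $\xi_{t+1}^i\sim\mathbf Q_{\theta_t}(\xi_t^{J_1},\cdot)$ and an independent copy $K$ of $K_{t+1}$
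\State draw $J_2,\dots,J_K$ independently, with weights $g_{t;\theta_t}(\xi_t^j)\,q_{\theta_t}(\xi_t^j,\xi_{t+1}^i)$
\State set $\tau_{t+1}^i\gets K^{-1}\sum_{k\le K}\{\tau_t^{J_k}+\tilde h_{t;\theta_t}(\xi_t^{J_k},\xi_{t+1}^i)\}$
\EndFor
\State set $\theta_{t+1}\gets\Pi_\Theta\big(\theta_t+[\gamma_{t+1}\hat\zeta_{t+1}(\theta_t)]_{t+1}\big)$
\EndFor
\end{algorithmic}
\smallskip

The value $K=\infty$ means the exact weighted average. Given $\xi^i_{t+1}$, the parent $J_1$ has the same law as $J_2$, so it serves as a free backward draw (see also \cite{DC}). For constant $K$, the particle update is therefore equal in law to that of \cite{OWA}. The final estimator is $\bar\theta_T=T^{-1}\sum_{t<T}\theta_t$.

\begin{assumption}\label{A4}
$N_t=\lceil n_0(t+1)^a\rceil$ and $\gamma_t=\gamma_0t^{-\alpha}$, where $n_0,\gamma_0>0$, $0<a<\alpha'<\alpha<1$ and $\alpha>1/2$.
\end{assumption}

Any $a\in(0,1)$ is allowed for suitable step sizes. The exponent $\alpha=0.6$ used in \cite{OWA} allows $a<0.6$.

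\subsection{Theoretical results}

\subsubsection{Results on convergence}

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{A1}--\ref{A4} hold, with arbitrary laws for the $K_t$. Almost surely, the truncation and the projection act only finitely often, and for every $\varepsilon>0$,
\[
|\theta_t-\ts|=O\big(t^\varepsilon(t^{-\alpha/2}+N_t^{-1})\big).
\]
\end{theorem}

The next theorem is the main result. Fractions with $m=\infty$ in the denominator are zero.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1}--\ref{A4} hold, and let the numbers \eqref{eq:m} converge to $m\in[0,\infty]$. There are random vectors $M_T$ such that, almost surely,
\begin{equation}\label{eq:exp}
\bar\theta_T-\ts=H^{-1}\Big\{\frac{\nabla\ell_T(\ts)}T+\frac{M_T}T+\frac b{(1-a)N_T}\Big\}+o\big(T^{-1/2}+N_T^{-1}\big).
\end{equation}
For almost every data record, conditionally on that record,
\begin{equation}\label{eq:clt}
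T^{-1/2}M_T\overset{\mathcal D}{\longrightarrow}\mathcal N\Big(0,\frac V{1+V+m}\,\Lambda\Big).
\end{equation}
Moreover, $M_T$ and $\nabla\ell_T(\ts)$ are almost surely $O(T^{1/2+\varepsilon})$ for every $\varepsilon>0$.
\end{theorem}

Averaging the complete data score over $n$ exact, independent draws from the smoothing distribution would give covariance $\Lambda/n$ in \eqref{eq:clt}. In this sense the whole particle system is worth $(1+V+m)/V$ exact draws, whatever the value of $a$.

\subsubsection{Results on stochastic stability}

The constant in \eqref{eq:clt} comes from an equilibrium of the statistics.

\begin{theorem}\label{thm:stab}
Under the assumptions of Theorem~\ref{thm:main}, almost surely, $\max_{i,j}|\tau_t^i-\tau_t^j|=O(t^\varepsilon N_t^{1/2})$ for every $\varepsilon>0$, and
\[
\frac1T\sum_{t<T}\frac1{N_t^2}\sum_{i\le N_t}(\tau_t^i-\bar\tau_t)^{\otimes2}\longrightarrow\frac{\Lambda}{1+V+m}.
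\]
\end{theorem}

Informally, the variance of the statistics across the cloud gains $\Lambda$ at each step. It loses a fraction $(1+V)/N_t$ through resampling and a fraction $m/N_t$ through averaging, and so fluctuates around $N_t\Lambda/(1+V+m)$. The gradient estimate picks up the fraction $V/N_t$ of this variance. The two factors $N_t$ cancel.

One may instead use increments of the score estimate $\bar\tau_t+\hat\zeta_t(\theta)$ given by Fisher's identity, in the manner of \cite{PDS}. This is never better asymptotically, and is worse when $m<\infty$ and $\Lambda\neq0$.

\begin{proposition}\label{prop:fisher}
Under the assumptions of Theorem~\ref{thm:main}, replace $\hat\zeta_{t+1}(\theta_t)$ in the parameter update by $\bar\tau_{t+1}+\hat\zeta_{t+1}(\theta_t)-\bar\tau_t-\hat\zeta_t(\theta_t)$. Then Theorems~\ref{thm:conv}--\ref{thm:stab} hold with the numerator $V$ in \eqref{eq:clt} replaced by $1+V$.
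\end{proposition}

\section{Application to well-specified models}\label{sec:app}

Suppose that the data come from the model with parameter $\ts$. Let $I$ and $I_{\mathrm c}$ be the limiting covariances, per observation, of the observed and complete data scores. Call $\bar\theta_T$ \emph{efficient} if $\sqrt T(\bar\theta_T-\ts)$ converges in law to $\mathcal N(0,I^{-1})$.

\begin{corollary}\label{cor}
Let the model be well specified and the assumptions of Theorem~\ref{thm:main} hold. Put
\[
\Sigma_m=I^{-1}+\frac V{1+V+m}\,I^{-1}(I_{\mathrm c}-I)I^{-1}.
\]
\begin{itemize}
\item[(i)] If $a>1/2$, then $\sqrt T(\bar\theta_T-\ts)\overset{\mathcal D}\longrightarrow\mathcal N(0,\Sigma_m)$.
\item[(ii)] If $a=1/2$, then $\sqrt T(\bar\theta_T-\ts)\overset{\mathcal D}\longrightarrow\mathcal N(2I^{-1}b/n_0,\Sigma_m)$.
\item[(iii)] If $a<1/2$, then $N_T(\bar\theta_T-\ts)\to I^{-1}b/(1-a)$ almost surely.
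\end{itemize}
In particular, if $b\ne0$, $V>0$ and $I_{\mathrm c}\ne I$, the estimator is efficient if and only if $a>1/2$ and $m=\infty$.
\end{corollary}

For an example with explicit constants, let states and observations take values in $\{-1,1\}$, with uniform reference measures. Take $q_\theta(x,x')=1+\theta x'$ and $g(x,y)=1+rxy$, with $r\in(0,1)$ known and $\Theta$ a compact interval in $(-1,1)$. Then $w_t(x)=(1+rxY_t)/(1+r\theta Y_t)$, and summing over $x$ and $Y_t$ gives
\[
I=\frac{r^2}{1-r^2\ts^2},\qquad I_{\mathrm c}=\frac1{1-\ts^2},\qquad V=\frac I{I_{\mathrm c}},\qquad b=\frac{2r^2(1-r^2)\ts}{(1-r^2\ts^2)^2}.
\]
The three nondegeneracy conditions hold if $\ts\ne0$, and $I\Sigma_m=(2+m)/(1+V+m)$. For $a>1/2$, the fully degenerate tangent filter thus inflates the variance by less than a factor of two, however weak the signal. With $m=0$, the variant of Proposition~\ref{prop:fisher} inflates it by $1/V$, which is unbounded as $r\to0$.

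\section{Conclusion}\label{sec:con}

Under Assumptions~\ref{A1}--\ref{A4}, one formula describes particle RML from the path-based algorithm to the fully Rao-Blackwellised one. Path degeneracy does not affect the rate of convergence, and its effect on the covariance is removed by any diverging amount of extra backward sampling per step.

The results do not cover a fixed number of particles, exponents $a\ge1$, resampling schemes other than multinomial, or models without strong mixing. The condition $\alpha>a$ is used to control the feedback from the parameter to the genealogy, and we do not know whether it is needed.

\appendix
\section{Proofs}\label{sec:proofs}

Write $Z_t\prec z_t$, or $Z_t=\Op(z_t)$, if $\|Z_t\|_p\le C_{p,\varepsilon}t^\varepsilon z_t$ for all $p\ge1$ and $\varepsilon>0$, uniformly in any further indices. This relation is preserved by products, sums, averages and conditional expectations. It implies $|Z_t|\le t^\varepsilon z_t$ outside an event of probability $O(t^{-D})$ for every $D$, and hence eventually almost surely. Conversely, such tail bounds imply $Z_t\prec z_t$ if $Z_t/z_t$ is bounded by a power of $t$. We write $N$ for $N_t$; neighbouring values $N_r$ will always be asymptotic to it.

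Let $\F_t$ be generated by \emph{all} the data and by the particle system up to generation $t$. Truncation gives
\begin{equation}\label{eq:slow}
|\theta_{t+1}-\theta_t|\le t^{-\alpha'}=o(1/N_t).
\end{equation}
Until Section~\ref{sec:pconv}, we use nothing else about the adapted sequence $\{\theta_t\}$. Except in Sections~\ref{sec:pconv} and~\ref{sec:pmain}, we fix a unit vector and let $\tau$ and $\nabla$ denote components along it. Vector and matrix statements follow by linearity and polarisation.

\subsection{One step of the algorithm}

Let $\pi^N_t$ be the empirical measure of the pairs $(\xi^i_t,\tau^i_t)$. Given $\F_t$, the next pairs are independent with a common law $\check\pi_{t+1}$. Let $\hat\pi_{t+1}$ be what this law would be if $K=1$. Define probability measures on pairs $(x,\tau)$ by
\[
\psi^N_t\propto\beta_{t;\theta_t}\pi^N_t,\quad
\hat\psi_{t+1}\propto\beta_{t+1;\theta_t}\hat\pi_{t+1},\quad
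\check\psi_{t+1}\propto\beta_{t+1;\theta_t}\check\pi_{t+1},\quad
\psi'_{t+1}\propto\beta_{t+1;\theta_t}\pi^N_{t+1},
\]
and corrected statistics by
\[
\sigma_t=\tau+\nabla\log\beta_{t;\theta_t}(x),\qquad\sigma'_{t+1}=\tau+\nabla\log\beta_{t+1;\theta_t}(x).
\]
The passage from $\psi^N_t$ to $\psi^N_{t+1}$ has four stages.

\begin{itemize}
\item[(S1)] \emph{Transition.} The measure $\hat\psi_{t+1}$ is the law of $(x',\tau+\tilde h_{t;\theta_t}(x,x'))$ when $(x,\tau)\sim\psi^N_t$ and $x'\sim\Pk_{t;\theta_t}(x,\cdot)$. By \eqref{eq:p}, along this transition
\[
\sigma'_{t+1}=\sigma_t+\nabla\log c_{t;\theta_t}+\nabla\log p_{t;\theta_t}(x,x').
\]
The last term is bounded and has mean zero given $(x,\tau)$.
\item[(S2)] \emph{Averaging.} Passing from $\hat\psi_{t+1}$ to $\check\psi_{t+1}$ preserves the law of $x$ and the mean of $\tau$ given $x$. It multiplies the variance of $\tau$ given $x$ by $1-m_{t+1}/N_{t+1}$. By Jensen's inequality, it does not increase the integral of a function that is convex in $\tau$.
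\item[(S3)] \emph{Sampling.} The measure $\psi'_{t+1}$ is a self-normalised sample approximation of $\check\psi_{t+1}$. Lemma~\ref{lem:sn} applies given $\F_t$, with $\nu=\check\pi_{t+1}$ and $w=\beta\,\check\psi_{t+1}(1/\beta)$, where $\beta=\beta_{t+1;\theta_t}$.
\item[(S4)] \emph{Parameter change.} By \eqref{eq:slow}, $d\psi^N_{t+1}/d\psi'_{t+1}=1+O(t^{-\alpha'})$ and $\sigma_{t+1}-\sigma'_{t+1}=O(t^{-\alpha'})$.
\end{itemize}
Since $p_t(x,x')\ge\rho^{-2}\beta_{t+1}(x')/\mu\beta_{t+1}$, we also have
\begin{equation}\label{eq:osc}
\osc(\Pk_{t;\theta}f)\le\varrho\osc(f),\qquad\varrho=1-\rho^{-2}.
\end{equation}

\subsection{The range of the statistics}

\begin{proposition}\label{prop:range}
$\max_{i,j}|\tau^i_t-\tau^j_t|\prec N_t^{1/2}$.
\end{proposition}

\begin{proof}
Take $t$ large and $s=t-\lceil N\log^2t\rceil$. For $r\ge s$ write $\tau_r=\tau^\circ_r+u_r$. Here $\tau^\circ$ follows the same recursion as $\tau$, with the same draws, from $\tau^\circ_s=0$. The part $u$ starts from $u_s=\tau_s$ and is only copied and averaged.

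\emph{Step 1: the recent part.} Let $\sigma^\circ_r=\tau^\circ+\nabla\log\beta_{r;\theta_r}$ and, for either sign,
\[
\Phi_r=\psi^N_r\exp\Big\{\pm N^{-1/2}\Big(\sigma^\circ_r-\sum_{j=s}^{r-1}\nabla\log c_{j;\theta_j}\Big)\Big\}.
\]
Each stage multiplies the expectation by at most $1+C/N$. This follows from Hoeffding's lemma in (S1), convexity in (S2), Lemma~\ref{lem:sn}(a) in (S3) and \eqref{eq:slow} in (S4). Hence $\E\Phi_t\le C\exp(C\log^2t)$. Every particle has $\psi^N_t$-mass at least $c/N$. By Markov's inequality, the range of $\tau^\circ_t$ is at most $C\sqrt N\log^2t$ with probability at least $1-e^{-\log^2t}$.

\emph{Step 2: the old part.} Let $v_r=\Var_{\psi^N_r}(u)$. Stage (S1) does not change the law of $u$, and the loss in (S2),
\[
\kappa_r=v_r-\Var_{\check\psi_{r+1}}(u),
\]
is nonnegative. We claim that for a fixed integer $L$, all large $t$ and $s\le k\le t-L$,
\begin{equation}\label{eq:contr}
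\E[v_{k+L}\mid\F_k]\le(1-1/N)v_k.
\end{equation}

Work conditionally on $\F_k$, with $k\le r<k+L$. Constants will not depend on $L$, and $o(\cdot)$ refers to $t\to\infty$ with $L$ fixed, uniformly in the conditioning. Subtract a constant so that $\psi^N_ku=0$. Put $v=v_k$ and $\kappa=\sum_{r=k}^{k+L-1}\E\kappa_r$. Averaging does not increase a maximum, so $u^2\le CNv$ throughout the block.

Let $f$ be an $\F_k$-measurable function of $x$ with $|f|\le C$, and put $\bar f_r=\psi^N_k\Pk_{k;\theta_k}\cdots\Pk_{r;\theta_k}f$. By (S1)--(S4) and Lemma~\ref{lem:sn}(a),
\begin{align*}
\check\psi_{r+1}(u^2f)&=\psi^N_r(u^2\,\Pk_{r;\theta_r}f)+O(\kappa_r),\\
\E[\psi^N_{r+1}(u^2f)\mid\F_r]&=\check\psi_{r+1}(u^2f)+O(\psi^N_r(u^2)/N).
\end{align*}
For $f=1$ the first error is nonpositive. Thus $\E\psi^N_r(u^2)$ and $\E\check\psi_{r+1}(u^2)$ are at most $(1+o(1))v$. Now iterate the two identities, replacing $\theta_r$ by $\theta_k$ in the kernels, and use \eqref{eq:osc}:
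\begin{equation}\label{eq:dec0}
\E\check\psi_{r+1}(u^2f)=v\bar f_r+O(\varrho^{r-k}v+\kappa)+o(v).
\end{equation}
The mean $A_r=\psi^N_ru=\check\psi_{r+1}u$ moves only in (S3) and (S4), so $\E A_r^2=o(v)$ by Lemma~\ref{lem:sn}(b). Applying the tail bound of that lemma at each step, we also have $\check\psi_{r+1}f=\bar f_r+o(1)$ outside an event of probability $o(1/N)$. As $u^2\le CNv$, that event contributes $o(v)$ to the next expectation.

With $\beta$ as in (S3), the expression in braces in Lemma~\ref{lem:sn}(c) equals
\[
\check\psi_{r+1}(1/\beta)\,\big[\check\psi_{r+1}(\beta)\Var_{\check\psi_{r+1}}(u)-2\check\psi_{r+1}\{\beta(u-A_r)^2\}\big].
\]
We may replace $\beta$ by $f=\beta_{r+1;\theta_k}$, since their ratio is $1+o(1)$. By \eqref{eq:dec0} and the estimates following it, the expectation is at most
\[
-\overline{(1/f)}_r\,\bar f_r\,v+C(\varrho^{r-k}v+\kappa)+o(v).
\]
Jensen's inequality gives $\overline{(1/f)}_r\bar f_r\ge1$. Stage (S4) changes the variance by a factor $1+o(1/N)$. Summing over the block,
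\[
\E v_{k+L}\le v-\kappa+N^{-1}\{-Lv+Cv+CL\kappa+o(v)\}.
\]
Choosing $L\ge C+2$ and then $t$ large proves \eqref{eq:contr}.

Since $|\tau^i_r|\le Cr$, iterating \eqref{eq:contr} gives $\E v_t\le Ct^2\exp(-c\log^2t)$; the last incomplete block costs a bounded factor. The squared range of $u_t$ is at most $CNv_t$. Markov's inequality and Step~1 complete the proof.
\end{proof}

\subsection{Statistics and positions are nearly uncorrelated}

A \emph{test family} is a function $f_\theta(x)$, possibly depending on the data, that is bounded by one and $1$-Lipschitz in $\theta$. Other constants are absorbed by scaling. Let $L_t=\lceil\log^2t\rceil$.

\begin{proposition}\label{prop:dec}
Uniformly over test families, with $f=f_{\theta_t}$,
\begin{align}
\psi^N_tf&=\psi_{t;\theta_t}f+\Op(N^{-1/2}),\label{eq:d0}\\
\Cov_{\psi^N_t}(\sigma_t,f)&=(\nabla\psi_{t;\theta_t})f+Z_t+\Op(N^{-1/2}),\label{eq:d1}\\
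\psi^N_t\{(\sigma_t-\psi^N_t\sigma_t)^2f\}&=\Var_{\psi^N_t}(\sigma_t)\,\psi_{t;\theta_t}f+\Op(N^{1/2}).\label{eq:d2}
\end{align}
Here $Z_t\prec1$ is $\F_t$-measurable and $\E[Z_t\mid\F_{t-L_t}]=0$. The same statements hold for $(\check\psi_t,\sigma'_t,\theta_{t-1})$ in place of $(\psi^N_t,\sigma_t,\theta_t)$.
\end{proposition}

\begin{proof}
Let $s=t-L_t$ and $f_r=\Pk_{r;\theta_s}\cdots\Pk_{t-1;\theta_s}f_{\theta_s}$ for $s\le r\le t$. These functions are $\F_s$-measurable. By \eqref{eq:osc}, $f_s$ differs from the constant $\psi_{t;\theta_s}f_{\theta_s}$ by less than any power of $t$. By \eqref{eq:slow} and Proposition~\ref{prop:range}, stage (S4), or an exchange of two parameters of the window in a kernel or test function, costs $\Op(N^{-1})$, $\Op(N^{-1/2})$ and $\Op(1)$ in the three formulas. We make these exchanges freely.

Stages (S1)--(S4) and Lemma~\ref{lem:sn}(b) give $\psi^N_{r+1}f_{r+1}=\psi^N_rf_r+\Op(N^{-1/2})$. Summing over $r$ proves \eqref{eq:d0}.

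By (S1) and (S2), with kernels evaluated at $\theta_r$,
\[
\Cov_{\check\psi_{r+1}}(\sigma'_{r+1},f_{r+1})=\Cov_{\psi^N_r}(\sigma_r,\Pk_rf_{r+1})+\psi^N_r\{(\nabla\Pk_r)f_{r+1}\}.
\]
Stage (S3) adds a martingale increment that is $\Op(1)$, by Lemma~\ref{lem:sn}(b). It also adds a conditional mean that is $\Op(N^{-1/2})$, by the last assertion of that lemma. Let $Z_t$ be the sum of the martingale increments. The function $(\nabla\Pk_r)f_{r+1}$ comes from a test family scaled by $CL_t$, so \eqref{eq:d0} at time $r$ lets us replace $\psi^N_r$ by $\psi_{r;\theta_s}$ in the last term. Differentiating $\psi_r\Pk_r=\psi_{r+1}$ gives
\[
\sum_{r=s}^{t-1}\psi_r(\nabla\Pk_r)f_{r+1}=(\nabla\psi_t)f_t-(\nabla\psi_s)f_s.
\]
The last term here and the initial covariance are negligible, because $f_s$ is nearly constant. This proves \eqref{eq:d1}.

From now on a bar on $\sigma_r$ or $\sigma'_{r+1}$ denotes centring under $\psi^N_r$ or $\check\psi_{r+1}$, respectively. The mean of $\bar\sigma'_{r+1}$ given the new position $x'$ is
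\[
\mathsf s_{r+1}(x')=\frac{\psi^N_r\{p_r(\cdot,x')\bar\sigma_r+\nabla p_r(\cdot,x')\}}{\psi^N_rp_r(\cdot,x')}.
\]
By \eqref{eq:d1} it is $\Op(1)$, uniformly in $x'$. The position has a bounded $\mu$-density, so Minkowski's inequality yields
\begin{equation}\label{eq:s}
\hat\psi_{r+1}(\mathsf s_{r+1}^2)\prec1.
\end{equation}
For $G_r(f)=\psi^N_r(\bar\sigma_r^2f)$, the four stages now give
\[
G_{r+1}(f_{r+1})=(1-m_{r+1}/N_{r+1})\,G_r(f_r)+\Op(N^{1/2}).
\]
Indeed, (S1) adds a bounded term to $\bar\sigma_r=\Op(N^{1/2})$. Stage (S2) produces the stated factor up to the error \eqref{eq:s}, and (S3) samples a function of size $\Op(N)$. Apply this recursion after subtracting the constant $\psi_{t;\theta_s}f_{\theta_s}$ from every $f_r$. The initial term is then negligible, and \eqref{eq:d2} follows.

For $\check\psi_t$, stop the last step after (S2).
\end{proof}

The measure $\pi^N_t$ is $\psi^N_t$ reweighted by $1/\beta_{t;\theta_t}$. Hence \eqref{eq:d1} gives $\bar\tau_t-\psi^N_t\sigma_t\prec1$ and $\pi^N_t\{(\tau-\bar\tau_t)f\}\prec1$ for bounded $f$ depending only on the data. Define
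\[
D_t(\theta)=\frac{\pi^N_t\{\nabla\beta_{t;\theta}+(\tau-\bar\tau_t)\beta_{t;\theta}\}}{\pi^N_t\beta_{t;\theta}}.
\]
Apply the last bound to $\beta_{t;\theta}$, $g_{t;\theta}$ and their first two derivatives. The Sobolev embedding $W^{1,p}(\Theta)\subset C(\Theta)$, $p>d$, then gives
\begin{equation}\label{eq:unif}
\|D_t\|_{C^1(\Theta)}+\|\hat\zeta_t\|_{C^1(\Theta)}\prec1.
\end{equation}

\subsection{Decomposition of the gradient estimate}

By (S1), (S2) and $\int\nabla q_\theta(x,\cdot)\,d\mu=0$,
\[
\check\psi_{t+1}\sigma'_{t+1}=\psi^N_t\sigma_t+\nabla\log c_{t;\theta_t},\qquad
\check\pi_{t+1}\tau=\bar\tau_t+\hat\zeta_t(\theta_t).
\]
Also $D_t(\theta_t)=\psi^N_t\sigma_t-\bar\tau_t$ and $D_{t+1}(\theta_t)=\psi'_{t+1}\sigma'_{t+1}-\bar\tau_{t+1}$. We obtain the exact identity
\begin{equation}\label{eq:key}
\hat\zeta_t(\theta_t)=\nabla\log c_{t;\theta_t}+D_t(\theta_t)-D_{t+1}(\theta_t)+e_{t+1},
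\end{equation}
where $e_t=(\psi'_t-\check\psi_t)\sigma'_t-(\pi^N_t-\check\pi_t)\tau$ is the sampling error of generation $t$. Define
\[
\Delta M_t=e_t-\E[e_t\mid\F_{t-1}],\qquad M_T=\sum_{t=1}^T\Delta M_t.
\]
By Lemma~\ref{lem:sn}(b) and Proposition~\ref{prop:range}, $\Delta M_t\prec1$.

By \eqref{eq:d0}, the weight $w$ used in (S3) for generation $t$ is $w_{t;\theta_{t-1}}$ times a scalar $1+\Op(N^{-1/2})$. Lemma~\ref{lem:sn}(a) and \eqref{eq:d1} therefore give
\begin{equation}\label{eq:bias}
\E[e_t\mid\F_{t-1}]=-\frac{\Cov_{\check\psi_t}(\sigma'_t,w)}{N_t}+\Op(N^{-3/2})
=\frac{b_{t;\theta_{t-1}}-Z_t}{N_t}+\Op(N^{-3/2}).
\end{equation}
The sample mean of $w$ is $1+\Op(N^{-1/2})$, and $\sigma'_t-\tau$ is bounded. Thus
\begin{equation}\label{eq:lin}
\Delta M_t=(\pi^N_t-\check\pi_t)\{(w-1)\bar\sigma'_t\}+\Op(N^{-1/2}).
\end{equation}
Here $\check\pi_t\{(w-1)\bar\sigma'_t\}\prec1$ by \eqref{eq:d1}. Applying \eqref{eq:d2} to $(w_{t;\theta}-1)^2/w_{t;\theta}$, we find
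\begin{equation}\label{eq:qv}
\E[(\Delta M_t)^2\mid\F_{t-1}]=V_{t;\theta_{t-1}}U_t+\Op(N^{-1/2}),\qquad U_t=\frac{\Var_{\check\psi_t}(\sigma'_t)}{N_t}\prec1.
\end{equation}

Finally, let $\Xi_t=\hat\zeta_t(\theta_{t-1})-\lambda(\theta_{t-1})$ and $F_t(\theta)=\nabla\log c_{t;\theta}-\lambda(\theta)$. Combining \eqref{eq:slow}, \eqref{eq:unif}, \eqref{eq:key} and \eqref{eq:bias},
\begin{multline}\label{eq:Xi}
\Xi_t=F_t(\theta_t)+D_t(\theta_t)-D_{t+1}(\theta_{t+1})+\Delta M_{t+1}\\
+\frac{b_{t+1;\theta_t}-Z_{t+1}}{N_{t+1}}+\Op(t^{-\alpha'}+N^{-3/2}).
\end{multline}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:pconv}

Fix a small $\varepsilon>0$ and take $s$ large. By \eqref{eq:unif}, \eqref{eq:Xi}, Lemma~\ref{lem:data} and Burkholder's inequality, the following holds outside an event of probability $O(s^{-D})$ for every $D$. For each $t\in[s,4s]$ and each integer interval $J\subset[s,4s]$,
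\begin{equation}\label{eq:good}
|\hat\zeta_t(\theta_{t-1})|\le s^\varepsilon,\qquad\Big|\sum_{r\in J}\Xi_r\Big|\le s^\varepsilon(|J|^{1/2}+|J|/N_s).
\end{equation}
We argue on this event. As $\alpha>\alpha'$, the truncation is inactive.

Let $\Delta_t=\theta_t-\ts$. Projection does not increase the distance to $\ts$. Expand $|\Delta_t|^2$ over a block of length $B=\lceil s^{\alpha/2}\rceil$, and freeze $\gamma_t$ and $\theta_t$ at the start $k$ of the block. Assumption~\ref{A3} and \eqref{eq:good} give
\[
|\Delta_{k+B}|^2\le(1-2c_0B\gamma_k)|\Delta_k|^2+CB\gamma_ks^{2\varepsilon}(B^{-1/2}+N_s^{-1}+B\gamma_s).
\]
Since $s\gamma_s\asymp s^{1-\alpha}$, it follows that $|\Delta_t|\le Cs^{-c}$ on $[2s,4s]$. The projection is inactive there.

Set $z_{2s}=0$ and $z_t=(1-\gamma_t)z_{t-1}+\gamma_t\Xi_t$. Summation by parts and \eqref{eq:good} give
\[
|z_t|\le Cs^\varepsilon\sum_{k\ge1}\gamma_s^2e^{-c\gamma_sk}(k^{1/2}+k/N_s)\le Cs^\varepsilon(\gamma_s^{1/2}+N_s^{-1}).
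\]
The difference $y_t=\Delta_t-z_t$ satisfies $y_t=y_{t-1}+\gamma_t\{\lambda(\ts+y_{t-1}+z_{t-1})+z_{t-1}\}$. Hence $|y_t|\le(1-c\gamma_t)|y_{t-1}|+C\gamma_t|z_{t-1}|$, and $\Delta_t$ obeys the same bound as $z_t$ on $[3s,4s]$. We have proved
\begin{equation}\label{eq:rate}
\theta_t-\ts\prec t^{-\alpha/2}+N_t^{-1}.
\end{equation}
The Borel--Cantelli lemma gives the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:stab}}

The first assertion is Proposition~\ref{prop:range}. For the second, let $W_t=\Var_{\psi^N_t}(\sigma_t)$, and let $U'_t\ge0$ be $N_t^{-1}$ times the mean conditional variance of $\sigma'_t$ given $x$ under $\hat\psi_t$. By (S1), (S2) and \eqref{eq:s},
\begin{equation}\label{eq:U}
U'_t=W_{t-1}/N_{t-1}+\Op(N^{-1}),\qquad U_t=(1-m_t/N_t)U'_t+\Op(N^{-1}).
\end{equation}

We follow the variance from generation $t-1$ to generation $t$.
\begin{itemize}
\item By \eqref{eq:d0}, stage (S1) adds $\Lambda_{t-1;\theta_{t-1}}+\Op(N^{-1/2})$.
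\item Stage (S2) removes exactly $m_tU'_t$.
\item By Lemma~\ref{lem:sn}(c), \eqref{eq:d0} and \eqref{eq:d2}, the conditional mean change in (S3) is $-(1+V_{t;\theta_{t-1}})U_t+\Op(N^{-1/2})$. The remaining change is a martingale increment $\Delta R_t\prec N^{1/2}$.
\item Stage (S4) contributes $\Op(Nt^{-\alpha'})$.
\end{itemize}
Using \eqref{eq:rate} to replace $\theta_{t-1}$ by $\ts$, we obtain
\begin{equation}\label{eq:W}
W_t-W_{t-1}=\Lambda_{t-1;\ts}-m_tU'_t-(1+V_{t;\ts})U_t+\Delta R_t+\Op(t^{-c}).
\end{equation}
Now $W_T\prec T^a$ and $\sum_{t\le T}\Delta R_t\prec T^{(1+a)/2}$. Both are almost surely $o(T)$, because $a<1$. Summing \eqref{eq:W} and applying Lemma~\ref{lem:data},
\begin{equation}\label{eq:bal}
\frac1T\sum_{t\le T}\{m_tU'_t+(1+V_{t;\ts})U_t\}\longrightarrow\Lambda\quad\text{almost surely.}
\end{equation}

If $m=\infty$, all terms being nonnegative, the Ces\`aro means of $U'_t$ tend to zero. By \eqref{eq:U}, so do those of $U_t$.

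If $m<\infty$, then $U'_t-U_t\prec N^{-1}$ and $U_t-U_{t-1}\prec N^{-1/2}$, by \eqref{eq:U} and \eqref{eq:W}. On a block of length $B\asymp N^{1/4}$, freeze $U_t$ and apply Lemma~\ref{lem:data}. The sum of $(V_{t;\ts}-V)U_t$ over the block is $\Op(B^{1/2}+B^2N^{-1/2})=\Op(BN^{-1/8})$. So $V_{t;\ts}$ may be replaced by $V$ in \eqref{eq:bal}, and then $m_t$ by $m$, since $U_t\ge0$.

In both cases, almost surely,
\begin{equation}\label{eq:lim}
\frac1T\sum_{t<T}\frac{W_t}{N_t}\to\frac\Lambda{1+V+m},\qquad
\frac1T\sum_{t\le T}V_{t;\ts}U_t\to\frac{V\Lambda}{1+V+m}.
\end{equation}
By \eqref{eq:d0} and \eqref{eq:d2} with $f=1/\beta_{t;\theta_t}$, we have $\Var_{\pi^N_t}(\tau)=W_t+\Op(N^{1/2})$. The first limit is therefore the second assertion.\qed

\subsection{Proofs of Theorem~\ref{thm:main}, Proposition~\ref{prop:fisher} and Corollary~\ref{cor}}\label{sec:pmain}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
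By \eqref{eq:qv}, \eqref{eq:rate} and \eqref{eq:lim}, the predictable quadratic variation of $M_T$, divided by $T$, tends almost surely to $V\Lambda/(1+V+m)$. Since $\Delta M_t\prec1$, also $T^{-2}\sum_{t\le T}\E[|\Delta M_t|^4\mid\F_{t-1}]\to0$ almost surely. The data are $\F_0$-measurable, so both facts hold conditionally on almost every record. A martingale with these two properties is asymptotically normal with the limiting covariance \cite[Corollary~3.1]{HH}, which proves \eqref{eq:clt}. The bounds $M_T\prec T^{1/2}$ and $\nabla\ell_T(\ts)\prec T^{1/2}$ follow from Burkholder's inequality, \eqref{eq:c} and Lemma~\ref{lem:data}.

Call a term \emph{negligible} if it is almost surely $o(T^{1/2}+T^{1-a})$. Sum \eqref{eq:Xi} over $t\le T$, using dyadic blocks.
\begin{itemize}
\item By Lemma~\ref{lem:data}, \eqref{eq:rate} and \eqref{eq:c}, $\sum F_t(\theta_t)=\nabla\ell_T(\ts)+\Op(T^{1/2-c}+T^{1-\alpha'})$.
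\item The terms $D_t$ telescope, and the last remainder in \eqref{eq:Xi} has a negligible sum because $\alpha'>a$.
\item By \eqref{eq:rate}, Lemma~\ref{lem:data} and summation by parts, $\sum(b_{t+1;\theta_t}-b)/N_{t+1}$ is negligible.
\item On $[s,2s]$, the $Z_t$ are martingale differences along each residue class modulo $L_{2s}$. Hence $\sum Z_t/N_t\prec1+T^{1/2-a}$.
\end{itemize}
As $\sum_{t\le T}N_t^{-1}\sim T/\{(1-a)N_T\}$, we conclude that, up to a negligible term,
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\Xi_t=\nabla\ell_T(\ts)+M_T+\frac{Tb}{(1-a)N_T}.
\end{equation}

On the other hand, eventually $\hat\zeta_t(\theta_{t-1})=(\Delta_t-\Delta_{t-1})/\gamma_t$. Summation by parts and Theorem~\ref{thm:conv} show that $\sum_{t\le T}\hat\zeta_t(\theta_{t-1})$ is almost surely $O(T^{\alpha/2+\varepsilon}+T^{\alpha-a+\varepsilon})$. This is negligible because $\alpha<1$. Moreover, $\lambda(\theta_t)=-H\Delta_t+O(|\Delta_t|^2)$, and $\sum_{t<T}|\Delta_t|^2$ is negligible because $\alpha>1/2$ and $a>0$. The left side of \eqref{eq:sum} therefore equals $TH(\bar\theta_T-\ts)$ up to a negligible term. This is \eqref{eq:exp}.
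\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
The bound \eqref{eq:slow} still holds, so all estimates on the particles are unchanged. The modification adds the martingale increment $(\pi^N_t-\check\pi_t)\tau\prec1$ to $\Xi_t$. Include it in $\Delta M_t$; the shift of index in \eqref{eq:Xi} leaves a telescoping term. Then $w$ replaces $w-1$ in \eqref{eq:lin}, and $1+V_{t;\theta_{t-1}}$ replaces $V_{t;\theta_{t-1}}$ in \eqref{eq:qv}. The rest of the proofs is the same.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The score $\nabla\ell_T(\ts)$ is now a martingale in the filtration of the data, with bounded increments $\nabla\log\pi_t(g_t)$. Their outer squares are local in the sense of Appendix~\ref{sec:aux}. Lemma~\ref{lem:data} and the martingale central limit theorem give $T^{-1/2}\nabla\ell_T(\ts)\overset{\mathcal D}\longrightarrow\mathcal N(0,I)$. The identity $-\E\nabla^2\ell_T=\E(\nabla\ell_T)^{\otimes2}$ and \eqref{eq:c} give $H=I$. By \eqref{eq:p} and \eqref{eq:c}, at $\ts$,
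\[
\sum_{t<T}\tilde h_t(X_t,X_{t+1})=\nabla\ell_T+\sum_{t<T}\nabla\log p_t(X_t,X_{t+1})+O(1).
\]
Given the data, the last sum is a centred martingale. Hence $I_{\mathrm c}=I+\Lambda$. The convergence \eqref{eq:clt} is conditional on the data and has a nonrandom limit, so the two Gaussian limits are independent. All assertions now follow from \eqref{eq:exp}.
\end{proof}

\section{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{A1}, the functions $\beta_{t;\theta}(x)$ and $\pi_{t;\theta}(x)$, the latter for $t\ge1$, are bounded away from zero and infinity. They have three continuous, uniformly bounded derivatives in $\theta$. For $n\le t$, they and these derivatives are within $Ce^{-cn}$ of functions of $(\theta,x,Y_{t-n:t+n})$ that do not depend on $t$.
\end{lemma}

\begin{proof}
Let $A_n$ be the approximation using $n$ observations. For $\beta_t$ this is the ratio in its definition, and for $\pi_t$ it is the predictor started from $\chi$ at time $t-n$. Both lie in $[\rho^{-4},\rho^4]$. Under Assumption~\ref{A1}, filters started from any two laws and fed the same $n$ observations are within $Ce^{-cn}$ in total variation \cite[Section~4.3]{CMR}. Thus $|A_{n+1}-A_n|\le Ce^{-cn}$. For $\beta_t$, this holds because $A_{n+1}/A_n$ is the ratio of two predictive densities, started from $x$ and from $\chi$.

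Each $A_n$ is a ratio of integrals of products of $O(n)$ factors with bounded logarithmic derivatives. Its fourth derivatives are therefore $O(n^4)$. Apply the interpolation inequality
\[
\|\nabla^jf\|_\infty\le C\big(\|f\|_\infty+\|f\|_\infty^{1-j/4}\|\nabla^4f\|_\infty^{j/4}\big),\qquad j\le3,
\]
to $f=A_{n+1}-A_n$ on finitely many balls covering $\Theta$, and sum over $n$.
\end{proof}

Call a sequence $F_t(\theta)$ of functions of the data \emph{local} if it is uniformly bounded and Lipschitz in $\theta$, and is approximable by functions of $(\theta,Y_{t-n:t+n})$ as in Lemma~\ref{lem:reg}. By Assumption~\ref{A2}, $\E F_t(\theta)$ then converges. The sequences $\nabla\log c_{t;\theta}$, $V_{t;\theta}$, $b_{t;\theta}$ and $\Lambda_{t;\theta}$ are local.

\begin{lemma}\label{lem:data}
Let $F_t$ be local, with $\lim_t\E F_t(\theta)=0$ for all $\theta$. Suppose that $\theta_t-\ts\prec t^{-\delta}$ for some $\delta\ge0$. Uniformly over integer intervals $J\subset[s,4s]$,
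\[
\sum_{t\in J}F_t(\ts)\prec|J|^{1/2},\qquad
\sum_{t\in J}\{F_t(\theta_t)-F_t(\ts)\}\prec|J|^{1/2}s^{-\delta}+|J|s^{-\alpha'}.
\]
\end{lemma}

\begin{proof}
Let $L=\lceil\log^2s\rceil$. Replace $\theta_t$ by $\theta_{t-2L}$, at a cost $O(Ls^{-\alpha'})$ per term. Replace $F_t$ by its approximation based on $Y_{t-L:t+L}$, at a cost $O(e^{-cL})$. Use the filtration generated by the data and the particles up to the current time only. By Assumption~\ref{A2}, each new summand has conditional mean $O(e^{-cL})$ given time $t-2L$, and it is known at time $t+L$. Up to this error, the summands are martingale differences along each residue class modulo $3L$. They are $O(1)$ in the first sum and $\Op(s^{-\delta})$ in the second. Burkholder's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem:sn}
Let $z_1,\dots,z_N$ be independent with law $\nu$, and let $C^{-1}\le w\le C$ with $\nu w=1$. Put $\nu^w=w\nu$ and $\nu^w_N=\sum_iw(z_i)\delta_{z_i}/\sum_iw(z_i)$. Let $u$ be bounded, with mean $A$ and variance $W$ under $\nu^w$. Then:
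\begin{itemize}
\item[(a)] $|\E\nu^w_Nu-A|\le C\nu^w|u|/N$, and $\E\nu^w_Nu-A=-N^{-1}\Cov_{\nu^w}(u,w)+O(N^{-2}\osc u)$;
\item[(b)] $\E(\nu^w_Nu-A)^2\le CW/N$, and $\mathbb P(|\nu^w_Nu-A|>x\osc u)\le2e^{-cNx^2}$;
\item[(c)] $\E\Var_{\nu^w_N}(u)=W+N^{-1}\big\{\nu(w^2)W-2\nu(w^2(u-A)^2)\big\}+O(N^{-2}W)$.
\end{itemize}
Moreover, $\E\Cov_{\nu^w_N}(u,f)=\Cov_{\nu^w}(u,f)+O(N^{-1}\osc u\osc f)$ for bounded $f$.
\end{lemma}

\begin{proof}
Write $w_i=w(z_i)$, $u_i=u(z_i)$ and $\bar w=N^{-1}\sum_iw_i$. Then $\nu^w_Nu-A=(N\bar w)^{-1}\sum_iw_i(u_i-A)$, with centred summands and $\bar w\ge C^{-1}$. This and Hoeffding's inequality give (b).

For $k=1,2$, the third and fourth moments of $\bar w-1$ given $z_1,\dots,z_k$ are $O(N^{-2})$. Taylor's formula gives
\[
\E[\bar w^{-k}\mid z_1,\dots,z_k]=1-\frac kN\sum_{i\le k}(w_i-1)+\frac{k(k+1)}{2N}\{\nu(w^2)-1\}+O(N^{-2}).
\]
Insert this in
\[
\E\nu^w_Nu=\E[w_1u_1\bar w^{-1}],\qquad
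\E\Var_{\nu^w_N}(u)=\frac{N-1}{2N}\,\E[w_1w_2(u_1-u_2)^2\bar w^{-2}].
\]
The first identity, applied to $u$ and to $u-A$, yields (a). The second yields (c), because $\E[w_1^2w_2(u_1-u_2)^2]=\nu(w^2(u-A)^2)+\nu(w^2)W$. The last assertion follows from (c) by scaling and polarisation.
\end{proof}

\end{document}
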